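\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\mean}[2]{\overline{#1}_{#2}}
\def\name{ATAE}

\title{Optimal Adversarial Training with Adaptive Attack Effort}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Most of the cost of adversarial training is spent on attacks. Fast methods reduce it by carrying each perturbation from one epoch to the next and choosing a step size for each instance. Their guarantees in the convex-concave setting leave open how much attack effort is necessary. We answer this question up to absolute constants, in high dimension and in the multi-epoch regime, for every profile of instance-wise gradient bounds and smoothness constants. With $n$ instances and all constants equal to one, accuracy $\delta$ takes $\Theta(\delta^{-2}+\sqrt n\,\delta^{-3/2})$ gradient queries. Block coordinate ascent gives $O(n\delta^{-2})$, and attacking from scratch gives $O(\delta^{-5/2})$. The optimum is attained by \textit{Adversarial Training with Adaptive Effort (\name)}, which learns both the step size and the number of steps for each instance. The lower bound holds for all randomized algorithms. When input smoothness is of no use, the cost is governed by the $2/3$-power mean of the input gradient bounds, in place of their arithmetic mean.
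\end{abstract}

\section{Introduction}

Small perturbations of an input can change the prediction of a trained model \cite{szegedy}. Adversarial training (AT) \cite{madry} guards against them by solving
\begin{equation}\label{eq:at}
\min_{\theta\in\Theta}F(\theta),\qquad F(\theta)=\frac1n\sum_{i=1}^n\max_{x\in X_i}\ell_i(\theta,x).
\end{equation}
Here $\ell_i(\theta,x)$ is the loss at input $x$ with the $i$-th label, and $X_i\subset\R^d$ is the $L_\infty$ ball of radius $\varepsilon$ around the training input $x_i$. Solving each inner problem from scratch is slow. ATTA \cite{atta} therefore starts from the perturbation of the previous epoch. ATAS, due to Huang et al.\ \cite{atas}, takes one step from there and scales it by the gradient norm of the instance.

Huang et al.\ analyze this scheme for losses that are convex in $\theta$ and concave in $x$. Their bound involves the quantities
\begin{equation}\label{eq:ABC}
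A=G_\theta D_\theta,\qquad B_i=L_iD_x^2,\qquad C_i=G_iD_x,\qquad D_x=2\varepsilon\sqrt d .
\end{equation}
The constants $G_\theta$ and $D_\theta$ bound the parameter gradient and the distance to a minimizer. The constants $G_i$ and $L_i$ bound the input gradient and the input curvature of instance $i$; in \cite{atas} all $L_i$ are equal. Their main theorem charges the attacker a regret of order $\sqrt T$ over $T$ iterations, proportional to the arithmetic mean of the $C_i$. Smoothness brings no gain in that theorem, and no lower bound accompanies it. The stated bound also lacks a factor $\sqrt n$, as we explain in Section~\ref{sec:motivation}.

In this paper we find the best guarantee that can be given in terms of \eqref{eq:ABC}. If $B_i=B$ and $C_i=C$ for all $i$, and $\delta\le A/(256\sqrt n)$, the number of gradient queries needed to solve \eqref{eq:at} to accuracy $\delta$ is
\begin{equation}\label{eq:headline}
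\Theta\left(\frac{A^2}{\delta^2}+\min\left\{\frac{A\sqrt{nB}}{\delta^{3/2}},\ \frac{nC^2}{\delta^2}\right\}\right).
\end{equation}
The first term is the cost of training without an adversary. The term $A\sqrt{nB}/\delta^{3/2}$ mixes the constants of the two players. As far as we know, it is new both as an upper bound and as a lower bound.

The paper makes three contributions.
1) We give an algorithm, \name, that adapts the step size and the number of attack steps to each instance without knowing any $G_i$ or $L_i$. Even its single-step version has an attack regret that stays bounded as $T$ grows.
2) We bound the query cost of \name\ for every profile $(B_i,C_i)_{i\le n}$. We need neither smoothness in $\theta$ nor Lipschitz dependence of the input gradient on $\theta$.
3) We prove a lower bound for all randomized algorithms that matches this cost for every profile, with no logarithmic gap.

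\section{Background and Related Work}

\subsection{Fast Adversarial Training.}
FGSM \cite{fgsm} attacks with one signed gradient step, and PGD \cite{madry} with several. FreeAT \cite{free}, FGSM-RS \cite{fastat}, ATTA \cite{atta} and ATAS \cite{atas} all reduce the number of attack steps per parameter update. The closest work to ours is \cite{atas}. We adopt its view of training as stochastic descent in $\theta$ combined with block ascent in $x$, and its instance-wise gradient bounds. That paper also studies catastrophic overfitting in neural networks, which we do not address.

\subsection{Convex-Concave Minimax Optimization.}
Stochastic mirror descent solves Lipschitz saddle problems at the rate $T^{-1/2}$ \cite{njls}. Faster rates are known for block coordinate and variance-reduced methods \cite{hja,am} when the gradients are Lipschitz in both variables. Other work assumes that the coupling is linear in the dual blocks \cite{alexr,mdh}. In particular, Wang and Yang \cite{alexr} obtain $O(n/\delta^2)$ with a noisy oracle, and a matching lower bound for a class of update schemes. Bo\c{t} et al.\ \cite{bot} allow nonsmoothness in one variable, but use a proximal oracle for it and a cross-Lipschitz constant. Nguyen and Gasnikov \cite{ng} allow different degrees of smoothness in the two variables when the coupling is bilinear.

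Lower bounds from bilinear instances appear in \cite{ox,zhz}. Recently, Podlipnova et al.\ \cite{pod} determined the complexity of a single smooth, strongly convex and strongly concave problem with nonlinear coupling. They showed that such a coupling forces a mixed term that is absent in the bilinear case. Our mixed term is similar in spirit. It concerns a different class, in which the size of the parameter gradient is controlled and its smoothness is not, and it comes from a different construction. None of these results gives \eqref{eq:headline}.

We use several existing ideas. The inner loop of \name\ is a variant of the universal fast gradient method \cite{nesterov}, with the error-balancing step size of Rodomanov et al.\ \cite{rodomanov}. Carrying a proximal center between inner loops, so that distances telescope, comes from gradient sliding \cite{lan}. The advantage of the player who moves second is used in \cite{wal}. Our treatment of a comparator that depends on the sampling adapts the auxiliary sequence technique of \cite{njls,afc,alexr}. The lower bound uses the framework of randomly hidden chains \cite{ny,ws,cdhs}. Its new ingredient is the chain in Lemma~\ref{lem:chain}.

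\section{Motivation}\label{sec:motivation}

All norms below are Euclidean. For $p>0$, let $\mean Cp=(\frac1n\sum_iC_i^p)^{1/p}$, and define $\mean Bp$ in the same way.

\medskip\noindent\textbf{The Number of Instances.}
With $B_i=B$ and momentum $\beta$, Theorem 4.1 of \cite{atas} states that the duality gaps of the first $T$ iterates sum to at most
\begin{equation}\label{eq:atas}
A\sqrt T+\frac{\mean C1\sqrt T}{(1-\beta)^{1/4}}+\frac{B}{2n^2\sqrt{1-\beta}} .
\end{equation}
This needs a correction. Take $d=1$ and $\ell_i(\theta,x)=x-x_i$, so that $C_i=2\varepsilon$ and $A,B$ may be arbitrarily small. Start from the clean inputs or from uniform noise. For $T\le n/2$, at least half of the instances are never updated. The expected sum of gaps is then at least $\varepsilon T/2$, which exceeds \eqref{eq:atas} for large $T$ and $n$.

The proof in \cite{atas} equates the expected decrease of the squared distance in the sampled block with $1/n$ times the decrease of the full squared distance. Only one block moves, so these two decreases are in fact equal. Restoring the factor and retuning the step size multiplies the second term of \eqref{eq:atas} by $\sqrt n$. We compare with this corrected form, which corresponds to $O(A^2/\delta^2+n\mean C1^2/\delta^2)$ queries.

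\medskip\noindent\textbf{The Attacker Moves Second.}
The attack is computed after the current $\theta$ is known. For a concave $L$-smooth function $f$, a projected gradient step $z\mapsto z^+$ of size $1/L$ satisfies
\[
f(x)-f(z^+)\le\tfrac L2\big(\|x-z\|^2-\|x-z^+\|^2\big)\quad\text{for every feasible }x.
\]
The right side telescopes over the visits to an instance, however much $f$ changes between them. This suggests that the attack regret need not grow with $T$.

\medskip\noindent\textbf{The Number of Attack Steps.}
With $K$ accelerated steps per visit, the factor $L$ becomes $O(L/K^2)$. After $J$ epochs we thus expect an attack error of order $B/(JK^2)$. The parameter updates need $J\approx A^2/(n\delta^2)$ epochs in any case. Hence $K\approx\sqrt{B/(J\delta)}$ steps should suffice, at a total cost of $nJK\approx A\sqrt{nB}/\delta^{3/2}$. The next section makes this calculation rigorous and lets each instance find its own $K$.

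\section{Algorithms}\label{sec:alg}

\name\ stores an anchor $z_i\in X_i$ and a curvature estimate $H_i\ge0$ for each instance. A visit runs accelerated ascent from the anchor. The estimate grows when a step falls too far short of its linear prediction. A larger estimate gives smaller steps, and more of them. One threshold $\omega\in(0,\infty]$, shared by all instances, controls the number of steps through
\[
\mu(h)=\max\{1,(h/\omega)^{2/3}\},\qquad \rho(h)=\frac h{\mu(h)},\qquad S_k=\frac{k(k+1)}2 .
\]
Both $\mu$ and $\rho$ are nondecreasing. For $\omega=\infty$ we have $\mu\equiv1$, and every visit takes one step.

\begin{algorithm}[t]
\caption{\name}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Initial point $\theta^1\in\Theta$, horizon $T$, learning rate $\eta$, threshold $\omega$
\ENSURE $\bar\theta^T=\frac1T\sum_{t=1}^T\theta^t$
\STATE $z_i=x_i$ and $H_i=0$ for $i=1,\dots,n$
\FOR{$t=1$ to $T$}
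\STATE Draw $i=i_t$ uniformly from $\{1,\dots,n\}$, independently of the past
\STATE $f=\ell_i(\theta^t,\cdot)$, \ $v_0=\hat x_0=z_i$, \ $h_0=H_i$, \ $k=0$
\REPEAT
\STATE $k=k+1$, \ $p_k=(S_{k-1}\hat x_{k-1}+kv_{k-1})/S_k$, \ $g_k=\nabla f(p_k)$
\STATE $v_k=\arg\max_{v\in X_i}\big\{k\ip{g_k}{v}-\frac{h_{k-1}}{2D_x^2}\|v-v_{k-1}\|^2\big\}$
\STATE $\hat x_k=(S_{k-1}\hat x_{k-1}+kv_k)/S_k$, \ $e_k=f(p_k)+\ip{g_k}{\hat x_k-p_k}-f(\hat x_k)$
\STATE $h_k=h_{k-1}+\big[2S_ke_k-h_{k-1}\|v_k-v_{k-1}\|^2/D_x^2\big]_+$
\UNTIL{$S_k\ge\mu(h_k)$}
\STATE $\Delta=\frac{\mu(h_0)}{S_k}(v_k-v_0)$, \ $z_i=z_i+\Delta/2$, \ $H_i=h_k$
\STATE $\theta^{t+1}=\Pi_\Theta[\theta^t-\eta\nabla_\theta\ell_i(\theta^t,\hat x_k)]$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} gives the details. The update of $v_k$ is a clipped gradient step of size $kD_x^2/h_{k-1}$. When $h_{k-1}=0$, we take the FGSM point $x_i+\varepsilon\,\mathrm{sgn}(g_k)$. The anchor stays in $X_i$ because $\mu(h_0)\le S_k$ when the loop ends.

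A \emph{query} at $(i,\theta,x)$, with $\theta\in\Theta$ and $x\in X_i$, returns $\ell_i(\theta,x)$ and both partial gradients. It models one forward and backward pass. A visit with $k$ steps uses $2k$ queries, including the one for the parameter update. So the single-step version uses as many passes as ATAS.

\medskip\noindent\textbf{Theoretical Analysis of \name.}
Our assumption is that of \cite{atas}, except that smoothness in $\theta$ is dropped and the input smoothness may vary with $i$. All constants are positive. The proofs are in Appendix~\ref{sec:proof}.

\begin{assumption}\label{asp}
The set $\Theta$ is compact and convex, and each $\ell_i$ is continuously differentiable on $\Theta\times X_i$.

\noindent 1. Each $\ell_i$ is convex in $\theta$. For a minimizer $\theta^*$ of $F$, all $\theta\in\Theta$ and all $x_i'\in X_i$,
\[
\|\theta-\theta^*\|\le D_\theta,\qquad\frac1n\sum_{i=1}^n\|\nabla_\theta\ell_i(\theta,x_i')\|^2\le G_\theta^2 .
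\]
\noindent 2. Each $\ell_i$ is concave and $L_i$-smooth in $x$, and $\|\nabla_x\ell_i\|\le G_i$.
\end{assumption}

Let $F^*=F(\theta^*)$. As in \cite{atas}, the goal is a small convergence gap $F(\bar\theta^T)-F^*$. We control it through the regret
\[
R(T)=\E\left[\frac1n\sum_{i=1}^n\max_{x\in X_i}\sum_{t=1}^T\ell_i(\theta^t,x)\right]-TF^* .
\]
The comparator is fixed over time but may depend on the whole run. The definition in \cite{atas} places the maximum inside the sum over $t$, although the proof there also telescopes against one comparator. We make no claim about that larger quantity.

\begin{lemma}\label{lem:regret}
Under Assumption~\ref{asp}, run \name\ with $\eta=D_\theta/(G_\theta\sqrt T)$, and let $H_i^{T+1}$ be the final estimates. Then
\[
\E F(\bar\theta^T)-F^*\le\frac{R(T)}T,\qquad R(T)\le A\sqrt T+\frac{17}4\sum_{i=1}^n\E\rho(H_i^{T+1}).
\]
\end{lemma}

\begin{thm}[Regret Bound for \name]\label{thm:regret}
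Under Assumption~\ref{asp}, let $\eta=D_\theta/(G_\theta\sqrt T)$.

\noindent(a) If $\omega=\infty$, then \name\ makes $2T$ queries and
\[
R(T)\le A\sqrt T+\sum_{i=1}^n\min\big\{9B_i,\ 21C_i\sqrt{T/n}\big\}.
\]
(b) If $\omega<\infty$ and $T\ge n$, put $\Psi=\sum_{i=1}^n\min\{B_i\omega^2,\ C_i^2\omega T/n\}^{1/3}$. Then
\[
R(T)\le A\sqrt T+26\Psi,\qquad\E[\text{number of queries}]\le2T+\frac{40T\Psi}{n\omega}.
\]
\end{thm}

In part (a), the attack term is at most a constant times the corrected term of \eqref{eq:atas}. It is also bounded in $T$, so for large $T$ it is smaller than even the uncorrected term.

\medskip\noindent\textbf{The Optimal Number of Queries.}
For $\delta>0$, let $W(\delta)$ be the solution $W>0$ of
\begin{equation}\label{eq:W}
\frac1n\sum_{i=1}^n\min\left\{\frac{nA^2B_i}{W^2},\ \frac{n\delta C_i^2}{W}\right\}^{1/3}=\delta .
\end{equation}
The left side is continuous and strictly decreases from $\infty$ to $0$, so the solution exists and is unique. The $i$-th summand is the error allotted to instance $i$. Keeping the same entry of every minimum gives
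\begin{equation}\label{eq:Wbound}
W(\delta)\le\min\left\{\frac{A\sqrt{n\mean B{1/3}}}{\delta^{3/2}},\ \frac{n\mean C{2/3}^2}{\delta^2}\right\}.
\end{equation}
Equality holds when the same entry in \eqref{eq:W} is the smaller one for all $i$, as it is for identical constants. We write $J=A^2/(n\delta^2)$, which is the order of the number of epochs.

\begin{thm}[Query Bound for \name]\label{thm:upper}
Under Assumption~\ref{asp}, let $\delta\le A/\sqrt n$ and $\widehat W\ge W(\delta)$. Run \name\ with
\[
T=\lceil4A^2/\delta^2\rceil,\qquad\eta=D_\theta/(G_\theta\sqrt T),\qquad\omega=2^{-14}n\delta J^2/\widehat W .
\]
Then $\E F(\bar\theta^T)-F^*\le\delta$, and the expected number of queries is at most $10A^2/\delta^2+2^{18}\widehat W$.
\end{thm}

The algorithm sees the profile only through the total budget $\widehat W$, and it divides this budget among the instances by itself. With $\widehat W=W(\delta)$ it is optimal, even among algorithms that know the whole profile.

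\begin{thm}[Lower Bound for All Algorithms]\label{thm:lower}
Fix $n$, positive constants $D_\theta,G_\theta,D_x,(G_i,L_i)_{i\le n}$, and $0<\delta\le A/(256\sqrt n)$. There are a Euclidean ball $\Theta$ and an input dimension $d$, with $\varepsilon=D_x/(2\sqrt d)$, for which the following holds. Suppose a randomized algorithm makes at most
\[
2^{-25}\big(A^2/\delta^2+W(\delta)\big)
\]
queries in expectation on every problem satisfying Assumption~\ref{asp}, and outputs $\hat\theta\in\Theta$. Then $\E F(\hat\theta)-F^*\ge2\delta$ on one such problem. Its losses can be taken $(JG_\theta^2/\delta)$-smooth in $\theta$.
\end{thm}

By the last sentence, the hard problems also satisfy the full assumption of \cite{atas}. Theorems~\ref{thm:upper} and~\ref{thm:lower} together show that the query complexity is $\Theta(A^2/\delta^2+W(\delta))$. For identical constants this is \eqref{eq:headline}.

\medskip\noindent\textbf{Comparison with Earlier Guarantees.}
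Table~\ref{tab} lists the cost of the attack. Its third row is the standard bound for SGD when each attack is solved from scratch to accuracy $O(\delta)$ by accelerated ascent. \name\ improves this term by a factor of at least $\sqrt J$. The gain of ATAS over its non-adaptive version is the passage from $\mean C2$ to $\mean C1$. Adapting the number of steps gives $\mean C{2/3}$, and Theorem~\ref{thm:lower} excludes every smaller power.

\begin{table}[h]
\centering
\caption{Queries needed in addition to $A^2/\delta^2$, up to absolute constants, when $B_i=B$. The first two rows include the correction from Section~\ref{sec:motivation}.}\label{tab}
\smallskip
\begin{tabular}{ll}
\toprule
Method & Attack cost\\
\midrule
Non-adaptive block ascent \cite[Theorem 4.2]{atas} & $n\mean C2^2/\delta^2$\\
Adaptive block ascent \cite[Theorem 4.1]{atas} & $n\mean C1^2/\delta^2$\\
Accelerated attack from scratch & $A^2\sqrt B/\delta^{5/2}$\\
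\name, single step & $\min\{nB/\delta,\ n\mean C1^2/\delta^2\}$\\
\name & $W(\delta)\le\min\{A\sqrt{nB}/\delta^{3/2},\ n\mean C{2/3}^2/\delta^2\}$\\
\midrule
Lower bound & $W(\delta)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Examples}

\noindent\textbf{Identical Constants.}
Let $A=B_i=C_i=1$ and $n=\delta^{-3/2}$. The corrected bound for ATAS is $\delta^{-7/2}$. Attacking from scratch and single-step \name\ both give $\delta^{-5/2}$. The optimal cost is $\Theta(\delta^{-9/4})$. Ordinary training plus one full attack on each instance would cost only $A^2/\delta^2+n\sqrt{B/\delta}=2\delta^{-2}$. So adversarial training is polynomially harder than these two tasks together.

\medskip\noindent\textbf{The Uncorrected Rate.}
Keep the same constants and let $\delta=1/(256\sqrt n)$. Then $W(\delta)=\delta^{-5/2}/256$, whereas \eqref{eq:atas} would give $O(\delta^{-2})$ queries. No change of algorithm can therefore recover \eqref{eq:atas} as stated.

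\medskip\noindent\textbf{Long-tailed Gradient Norms.}
Let $C_i=(n/i)^{3/2}$, and let the $B_i$ be large enough that the second entry in \eqref{eq:W} is always the smaller one. Then $\mean C1^2=\Theta(n)$ and $\mean C{2/3}^2=\Theta(\log^3n)$. The attack cost falls from $n^2/\delta^2$ to the optimal $n\log^3n/\delta^2$.

\medskip\noindent\textbf{When One Step Suffices.}
For identical constants, $A\sqrt{nB}/\delta^{3/2}$ is the geometric mean of $A^2/\delta^2$ and $nB/\delta$. Hence \eqref{eq:headline} is $O(A^2/\delta^2)$ exactly when $\min\{nB\delta,nC^2\}=O(A^2)$. In that case Theorem~\ref{thm:regret}(a) attains this cost with one attack step per visit.

\section{Conclusion}

We determined the query complexity of convex-concave adversarial training in terms of the constants used to analyze ATAS. An optimal method reuses perturbations across epochs and adapts both the size and the number of its attack steps. The lower bound requires high dimension and $\delta\le A/(256\sqrt n)$. It does not exclude faster methods for losses with small smoothness constants in $\theta$. The absolute constants are not optimized, and we have not tested \name\ on neural networks.

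\newpage
\appendix

\section{Proof of Section 4}\label{sec:proof}

We prove the statements in the order in which they appear. For Lemma~\ref{lem:regret} and Theorem~\ref{thm:regret}, we rescale the inputs so that $D_x=1$. This leaves the algorithm and the numbers $B_i,C_i$ unchanged. Each $X_i$ then has diameter one, and $\ell_i(\theta,\cdot)$ is $B_i$-smooth and $C_i$-Lipschitz. Within a visit we write $r_k=\|v_k-v_{k-1}\|\le1$. We first bound the curvature estimates.

\begin{lemma}\label{lem:growth}
Every visit terminates. Let $H$ be the value of $H_i$ after $V$ visits to instance $i$. If $\omega=\infty$, then $H\le\min\{2B_i,\ C_i\sqrt{24V}\}$. If $\omega<\infty$, each of these visits has at most $1+2\rho(H)/\omega$ steps, and
\[
\rho(H)\le6\min\{B_i\omega^2,\ C_i^2\omega V\}^{1/3}.
\]
\end{lemma}

\begin{proof}
Since $\hat x_k-p_k=(k/S_k)(v_k-v_{k-1})$, smoothness and the gradient bound give
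\[
2S_ke_k\le\min\{2B_ir_k^2,\ 4C_ikr_k\}.
\]
The first bound yields $h_k\le h_{k-1}+[2B_i-h_{k-1}]_+$. So all estimates stay at most $2B_i$, and every visit terminates.

By the second bound, the increment $\gamma=h_k-h_{k-1}$ is at most $[4C_ikr_k-h_{k-1}r_k^2]_+$. Hence $\gamma\le4C_ik$ and $h_{k-1}\gamma\le4C_i^2k^2$, so $h_k^2-h_{k-1}^2\le24C_i^2k^2$. If the longest of the $V$ visits has $K$ steps, summing gives
\begin{equation}\label{eq:H2}
H^2\le24C_i^2VK^3 .
\end{equation}
If $H\le\omega$, all visits have one step. This proves the claim for $\omega=\infty$. For finite $\omega$ it gives $\rho(H)^3=H^3\le\omega H^2\le24C_i^2\omega V$.

Now let $H>\omega$. If $K\ge2$, the longest visit did not stop at step $K-1$, so $K^2/4\le S_{K-1}<\mu(H)=(H/\omega)^{2/3}$. Thus $K\le2(H/\omega)^{1/3}=2\rho(H)/\omega$, and this also holds if $K=1$. Inserting it in \eqref{eq:H2} gives $\rho(H)^3=H\omega^2\le192C_i^2\omega V$.

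In both cases $\rho(H)^3\le H\omega^2\le2B_i\omega^2$. Since $192\le6^3$, the lemma follows.
\end{proof}

\subsection{Proof of Lemma 4.1}

\begin{proof}
The first inequality follows from the convexity of $\ell_i(\cdot,x)$. We prove the second in three steps.

\medskip\noindent\emph{Step 1: one visit.}
Consider a visit with $K$ steps. We claim that for every $x\in X_i$,
\begin{equation}\label{eq:visit}
f(x)-f(\hat x_K)\le\rho(h_0)\Big(\ip{\Delta}{x-v_0}-\tfrac12\|\Delta\|^2\Big)+3\big(\rho(h_K)-\rho(h_0)\big).
\end{equation}
Let $l_k(\cdot)=f(p_k)+\ip{g_k}{\cdot-p_k}$. By concavity $l_k\ge f$, so
\begin{align*}
S_kf(\hat x_k)&=S_{k-1}l_k(\hat x_{k-1})+k\,l_k(v_k)-S_ke_k\\
&\ge S_{k-1}f(\hat x_{k-1})+kf(x)-k\ip{g_k}{x-v_k}-S_ke_k .
\end{align*}
Put $P_k=\|x-v_k\|^2\in[0,1]$. The optimality of $v_k$ and the update of $h_k$ give
\[
k\ip{g_k}{x-v_k}\le\frac{h_{k-1}}2(P_{k-1}-P_k-r_k^2),\qquad S_ke_k-\frac{h_{k-1}}2r_k^2\le\frac{h_k-h_{k-1}}2 .
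\]
Both hold also when $h_{k-1}=0$. Summing over $k$, with $S_0=0$, we get
\[
S_K\big(f(x)-f(\hat x_K)\big)\le\frac12\sum_{k=1}^Kh_{k-1}(P_{k-1}-P_k)+\frac{h_K-h_0}2 .
\]
The sum equals $h_0(P_0-P_K)+\sum_{k=1}^{K-1}(h_k-h_{k-1})(P_k-P_K)$, which is at most $h_0(P_0-P_K)+h_K-h_0$. Therefore
\[
f(x)-f(\hat x_K)\le\frac{h_0}{S_K}\Big(\ip{v_K-v_0}{x-v_0}-\tfrac12\|v_K-v_0\|^2\Big)+\frac{h_K-h_0}{S_K}.
\]
Let $s=\mu(h_0)/S_K\in(0,1]$. Then $h_0/S_K=s\rho(h_0)$ and $\Delta=s(v_K-v_0)$. So the first term equals $\rho(h_0)(\ip{\Delta}{x-v_0}-\|\Delta\|^2/(2s))$. For $h\in(0,h_K)$ with $h\ne\omega$, we have $\rho'(h)\ge1/(3\mu(h))\ge1/(3S_K)$. So the second term is at most $3(\rho(h_K)-\rho(h_0))$. This proves \eqref{eq:visit}.

\medskip\noindent\emph{Step 2: one instance.}
Fix $i$ and translate so that $x_i=0$. Then $\|x\|\le\frac12$ on $X_i$. Let $z^t$ and $H^t$ be the state of instance $i$ at the start of iteration $t$, and put $\rho_t=\rho(H^t)$. Let $\hat x_i^t$, $\Delta^t$ and $\tilde\rho_t$ be the values of $\hat x_K$, $\Delta$ and $\rho(h_K)$ that would result if $i$ were drawn at iteration $t$. All of these are bounded and are determined by $i_1,\dots,i_{t-1}$. With $\xi_t$ the indicator of $i_t=i$,
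\[
z^{t+1}=z^t+\tfrac12\xi_t\Delta^t,\qquad\rho_{t+1}-\rho_t=\xi_t(\tilde\rho_t-\rho_t)\ge0,\qquad\rho_1=0.
\]
Define
\[
Z_t=\sum_{t'\le t}\big(\tfrac1n-\xi_{t'}\big)\rho_{t'}\Delta^{t'},\qquad\mathcal E=\frac1n\E\sum_{t=1}^T\rho_t\|\Delta^t\|^2 .
\]
By \eqref{eq:visit}, simultaneously for all $x\in X_i$,
\begin{align}
\frac1n\sum_t\big[\ell_i(\theta^t,x)-\ell_i(\theta^t,\hat x_i^t)\big]\le{}&\sum_t\xi_t\rho_t\ip{\Delta^t}{x-z^t}+\ip{Z_T}{x}-\sum_t\big(\tfrac1n-\xi_t\big)\rho_t\ip{\Delta^t}{z^t}\notag\\
&-\frac1{2n}\sum_t\rho_t\|\Delta^t\|^2+\frac3n\sum_t(\tilde\rho_t-\rho_t).\label{eq:five}
\end{align}
The last three terms do not involve $x$. Their expectations are $0$, $-\mathcal E/2$ and $3\E\rho_{T+1}$.

For the first term, the anchor update gives
\[
\xi_t\ip{\Delta^t}{x-z^t}=\|x-z^t\|^2-\|x-z^{t+1}\|^2+\tfrac14\xi_t\|\Delta^t\|^2 .
\]
Multiply by the nondecreasing weights $\rho_t$ and sum by parts. The first term is then at most $\rho_T+\frac14\sum_t\xi_t\rho_t\|\Delta^t\|^2$. This bound does not involve $x$, and its expectation is $\E\rho_T+\mathcal E/4$.

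For the second term, note that $Z_t=0$ whenever $\rho_t=0$, and read $0/0$ as $0$. Then
\[
\ip{Z_T}{x}\le\frac{\|Z_T\|}2\le\frac{\rho_T}4+\frac{\|Z_T\|^2}{4\rho_T}.
\]
Given the past, $\frac1n-\xi_t$ has mean zero and variance at most $\frac1n$. The weight $\rho_t\ge\rho_{t-1}$ is determined by the past. Hence, for $t\ge2$,
\[
\E\frac{\|Z_t\|^2}{\rho_t}\le\E\frac{\|Z_{t-1}\|^2}{\rho_{t-1}}+\frac1n\E\big[\rho_t\|\Delta^t\|^2\big].
\]
As $Z_1=0$, we obtain $\E\max_x\ip{Z_T}{x}\le\frac14\E\rho_T+\mathcal E/4$.

Now take the maximum over $x$ in \eqref{eq:five}, and then the expectation. The terms in $\mathcal E$ cancel, and we are left with
\begin{equation}\label{eq:attack}
\frac1n\E\max_{x\in X_i}\sum_t\big[\ell_i(\theta^t,x)-\ell_i(\theta^t,\hat x_i^t)\big]\le\frac{17}4\E\rho_{T+1}.
\end{equation}

\noindent\emph{Step 3: the parameter.}
Let $g^t=\nabla_\theta\ell_{i_t}(\theta^t,\hat x_{i_t}^t)$. Given the past, its mean is $\frac1n\sum_i\nabla_\theta\ell_i(\theta^t,\hat x_i^t)$ and its second moment is at most $G_\theta^2$. The projected step satisfies
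\[
2\eta\ip{g^t}{\theta^t-\theta^*}\le\|\theta^t-\theta^*\|^2-\|\theta^{t+1}-\theta^*\|^2+\eta^2\|g^t\|^2 .
\]
Summing and using convexity,
\[
\E\sum_t\frac1n\sum_i\big[\ell_i(\theta^t,\hat x_i^t)-\ell_i(\theta^*,\hat x_i^t)\big]\le\frac{D_\theta^2}{2\eta}+\frac{\eta TG_\theta^2}2=A\sqrt T .
\]
Also $\frac1n\sum_i\ell_i(\theta^*,\hat x_i^t)\le F^*$. Adding \eqref{eq:attack} for $i=1,\dots,n$ completes the proof.
\end{proof}

\subsection{Proof of Theorem 4.1 (Regret Bound)}

\begin{proof}
The number $V_i$ of visits to instance $i$ is binomial with mean $T/n$. Both regret bounds follow from Lemmas~\ref{lem:regret} and~\ref{lem:growth} and Jensen's inequality, since $\frac{17}4\cdot2\le9$, $\frac{17}4\sqrt{24}\le21$ and $\frac{17}4\cdot6\le26$.

In part (b), the number of queries is at most $2\sum_iV_i(1+2\rho(H_i^{T+1})/\omega)$. Since $T\ge n$, we have $\E V_i^2\le2(T/n)^2$, and so $\E V_i^{4/3}\le2^{2/3}(T/n)^{4/3}$. Lemma~\ref{lem:growth} then gives
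\[
\E\big[V_i\rho(H_i^{T+1})\big]\le6\cdot2^{2/3}\,\frac Tn\min\{B_i\omega^2,\ C_i^2\omega T/n\}^{1/3}.
\]
Sum over $i$ and use $24\cdot2^{2/3}\le40$.
\end{proof}

\subsection{Proof of Theorem 4.2 (Query Bound)}

\begin{proof}
We have $J\ge1$ and $4J\le T/n\le5J$. Put $c=2^{-14}$. Using $n\delta^2J=A^2$,
\[
B_i\omega^2=c^2J^3\,\frac{nA^2B_i}{\widehat W^2},\qquad\frac{C_i^2\omega T}n\le5cJ^3\,\frac{n\delta C_i^2}{\widehat W}.
\]
Since $c^2\le5c\le13^{-3}$ and $\widehat W\ge W(\delta)$, equation \eqref{eq:W} gives $\Psi\le nJ\delta/13$. By Lemma~\ref{lem:regret} and Theorem~\ref{thm:regret}(b), the expected gap is at most $A/\sqrt T+26\Psi/T\le\delta/2+\delta/2$. The expected number of queries is at most
\[
10nJ+\frac{200}{13}\cdot\frac{n\delta J^2}\omega\le\frac{10A^2}{\delta^2}+2^{18}\widehat W.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem 4.3 (Lower Bound)}

We construct a function whose gradient exposes at most two new indices at a time. We then hide one copy in each instance, and choose the lengths of the copies according to \eqref{eq:W}.

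\begin{definition}
Let $1\le K\le M$ be integers and $\sigma=1/(50M)$. An \emph{$(M,K)$-chain} is a continuously differentiable function $\psi(a,b)$ on $\R^M\times\R^M$, convex in $a$ and concave in $b$, with the following properties.
\begin{itemize}
\item[(C1)] $\|\nabla_a\psi\|^2\le1/K$ and $\|\nabla_b\psi\|\le1$. The function is $1/(\sigma K^2)$-smooth in $a$ and $K$-smooth in $b$.
\item[(C2)] For every $j\ge0$, if $|a_k|,|b_k|\le\sigma$ for all $k>j$, then $\partial\psi/\partial a_k=\partial\psi/\partial b_k=0$ for all $k>j+2$.
\item[(C3)] The function $\bar\psi(a)=\max_{b\in[-1,1]^M}\psi(a,b)$ is minimized at the all-ones vector $\one$. If $|a_k|\le\sigma$ for all $k>M-K$, then $\bar\psi(a)\ge\bar\psi(\one)+\frac14$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:chain}
An $(M,K)$-chain exists for all $1\le K\le M$. There is also an $(M,1)$-chain that does not depend on $b$.
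\end{lemma}

The construction places mass $\lambda$ on a path. A quadratic penalty on $\lambda$ gives smoothness in $b$, but by itself it would spread the mass and expose many coordinates. A second player $w$ charges for mass that moves ahead of $a$. Its charges are large enough to stop the spreading, and yet have norm at most $K^{-1/2}$.

\begin{proof}
Let
\[
\Lambda=\Big\{\lambda\in\R_{\ge0}^{M+1}:\sum_k\lambda_k\le1\Big\},\qquad\Omega=\Big\{w\in[0,1/K]^M:\sum_kw_k\le1\Big\}.
\]
Write $\tau_k=\sum_{r\ge k}\lambda_r$ and $b_{M+1}=0$. Define $\psi(a,b)=\min_{\lambda\in\Lambda}\max_{w\in\Omega}\mathcal L(\lambda,w)$, where
\[
\mathcal L(\lambda,w)=\sum_{k=1}^{M+1}\lambda_k(b_k-1+5\sigma k)+\frac{\|\lambda\|^2}{2K}+\sum_{k=1}^Mw_k(\tau_k-a_k-\sigma)-\frac{\sigma K^2}2\|w\|^2 .
\]
The function $\mathcal L$ is strongly convex in $\lambda$ and strongly concave in $w$. So it has a unique saddle point $(\lambda,w)$, and the minimum and maximum commute. Thus $\psi$ is a minimum of affine functions of $b$, and also a maximum of affine functions of $a$. It is therefore convex-concave. Danskin's theorem gives $\nabla_a\psi=-w$ and $\nabla_b\psi=(\lambda_1,\dots,\lambda_M)$.

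\medskip\noindent\emph{Property (C1).}
The gradient bounds follow from the definitions of $\Lambda$ and $\Omega$. Let $(\lambda',w')$ be the saddle point for $(a',b')$. Adding the optimality conditions of the two saddle points cancels the bilinear terms and gives
\[
\tfrac1K\|\lambda-\lambda'\|^2+\sigma K^2\|w-w'\|^2\le\|b-b'\|\,\|\lambda-\lambda'\|+\|a-a'\|\,\|w-w'\| .
\]
So both partial gradients are jointly continuous. Taking $a=a'$ or $b=b'$ gives the two smoothness bounds.

\medskip\noindent\emph{Property (C2).}
Suppose $|a_k|,|b_k|\le\sigma$ for all $k>j$. Let $m$ be the last index with $\lambda_m>0$, with $m=0$ if $\lambda=0$. For $k>\max\{m,j\}$ we have $\tau_k-a_k-\sigma\le0$, and hence $w_k=0$. So it suffices to prove $m\le j+2$.

Assume that $m\ge j+3$, which implies $j+2\le M$. Put
\[
c_k=\frac{\partial\mathcal L}{\partial\lambda_k}=b_k-1+5\sigma k+\frac{\lambda_k}K+\sum_{r\le\min\{k,M\}}w_r .
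\]
If $\lambda_k>0$, mass at $k$ can be removed or moved to any other index. Optimality then gives $c_k\le0$ and $c_k\le c_r$ for all $r$. We use this three times.

First, $c_m\le0$ gives $\sum_rw_r\le1+\sigma-5\sigma m<1$. The sum constraint in $\Omega$ is therefore slack, and by concavity $w$ maximizes $\mathcal L(\lambda,\cdot)$ over the whole box. That is,
\begin{equation}\label{eq:clip}
w_k=\min\left\{\frac1K,\ \frac{[\tau_k-a_k-\sigma]_+}{\sigma K^2}\right\}.
\end{equation}
Second, $c_m\le c_{j+2}$ gives $\lambda_{j+2}/K\ge5\sigma-2\sigma=3\sigma$. Hence $\tau_{j+2}-a_{j+2}-\sigma\ge3\sigma K-2\sigma\ge\sigma K$, and \eqref{eq:clip} yields $w_{j+2}=1/K$.

Third, $\lambda_{j+2}>0$ gives $c_{j+2}\le c_{j+1}$. Hence $\lambda_{j+1}/K\ge3\sigma+w_{j+2}>1/K$. This contradicts $\lambda\in\Lambda$.

\medskip\noindent\emph{Property (C3).}
Since $\nabla_b\psi\ge0$, we have $\bar\psi(a)=\psi(a,\one)$. Fix $b=\one$. Choosing $w=0$ shows that $\bar\psi(a)\ge\min_\lambda\mathcal L(\lambda,0)$, and the right side does not depend on $a$. Equality holds at $a=\one$, because $\tau_k\le1$. So $\one$ is a minimizer. Putting all the mass at $M+1$ gives
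\[
\bar\psi(\one)\le-1+5\sigma(M+1)+\frac1{2K}\le-\frac3{10}.
\]
Now suppose $|a_k|\le\sigma$ for $k>M-K$. Take $w_k=1/K$ on these $K$ indices and zero elsewhere. Since $\tau_k\ge\lambda_{M+1}$, every $\lambda\in\Lambda$ satisfies
\[
\mathcal L(\lambda,w)\ge-\lambda_{M+1}+(\lambda_{M+1}-2\sigma)-\frac{\sigma K}2\ge-\frac52\sigma M=-\frac1{20}.
\]
The two bounds differ by $\frac14$.

\medskip\noindent\emph{A chain without $b$.}
We use a smoothed form of the classical function of \cite{ny},
\[
\psi(a)=\max_{w\ge0,\ \sum_kw_k\le1}\Big\{\sum_{k=1}^Mw_k(1-a_k-5\sigma k)-\frac\sigma2\|w\|^2\Big\}.
\]
It is convex and $1/\sigma$-smooth with gradient $-w$, so (C1) holds for $K=1$. Under the hypothesis of (C2), moving mass from an index $k\ge j+2$ to $j+1$ raises the objective at a rate of at least $5\sigma-2\sigma-\sigma>0$. So $w_k=0$ for these $k$. Finally, $\psi\ge0=\psi(\one)$. If $|a_M|\le\sigma$, putting all the mass at $M$ gives $\psi(a)\ge1-5\sigma M-\frac32\sigma\ge\frac14$.
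\end{proof}

From now on let $J'=2^{-14}J$. The hypothesis $\delta\le A/(256\sqrt n)$ says that $J'\ge4$.

\begin{lemma}\label{lem:embed}
Let $I\subseteq\{1,\dots,n\}$ and $N>0$. For $i\in I$, let $\pi_i>0$ and let $\psi_i$ be an $(M_i,K_i)$-chain, where
\[
\tfrac12\le\sum_{i\in I}\pi_i\le1,\qquad2\le M_i/K_i\le J',\qquad M_i\ge N\pi_i .
\]
Put $\delta_i=n\delta\pi_i$. In sufficiently high dimension there is a distribution over problems with these properties.
\begin{itemize}
\item[(i)] Part 1 of Assumption~\ref{asp} holds. Each $\ell_i$ is continuously differentiable, concave in $x$ and $(JG_\theta^2/\delta)$-smooth in $\theta$.
\item[(ii)] For $i\in I$, we have $D_x^2\|\nabla_x\ell_i\|^2\le2^{15}\delta_i^2M_i$, and $\ell_i$ is $(2^9\delta_iK_iM_i/D_x^2)$-smooth in $x$. If $i\notin I$, or if $\psi_i$ does not depend on $b$, then $\ell_i$ does not depend on $x$.
\item[(iii)] Every algorithm that makes at most $N/64$ queries in expectation has $\E[F(\hat\theta)-F^*]\ge2\delta$.
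\end{itemize}
\end{lemma}

\begin{proof}
\emph{Construction.}
Let the parameter space consist of disjoint groups of $d'$ coordinates, one group for each pair $(i,k)$ with $i\in I$ and $k\le M_i$. Let $u_{i,k}$ be supported on its group, with entries $\pm1/\sqrt{d'}$. Let $\Theta$ be the ball of radius $D_\theta/2$ around the origin.

Take $d\ge\max_iM_i$. For each $i\in I$, choose $M_i$ disjoint groups of $d_i=\lfloor d/M_i\rfloor$ input coordinates. Let $s_{i,k}$ be supported on the $k$-th group, with entries $\pm1$. All signs are independent and uniform. Define
\[
a_{i,k}(\theta)=\frac{\ip{u_{i,k}}\theta}{\alpha_i},\qquad\alpha_i^2=\frac{D_\theta^2\pi_i}{4M_i},\qquad b_{i,k}(x)=\frac{\ip{s_{i,k}}{x-x_i}}{\varepsilon d_i}.
\]
Set $\ell_i(\theta,x)=64\delta_i\psi_i(a_i(\theta),b_i(x))$ for $i\in I$, and $\ell_i=0$ otherwise. Write $\sigma_i=1/(50M_i)$.

\medskip\noindent\emph{Properties (i) and (ii).}
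The maps $a_i$ and $b_i$ are affine, so the losses are convex-concave. The squared operator norms of their linear parts are $1/\alpha_i^2$ and $1/(\varepsilon^2d_i)\le8M_i/D_x^2$. With (C1), the second of these gives (ii). The first gives
\[
\frac1n\sum_i\|\nabla_\theta\ell_i\|^2\le\frac1n\sum_{i\in I}\frac{2^{12}\delta_i^2}{\alpha_i^2K_i}=\frac{2^{14}n\delta^2}{D_\theta^2}\sum_{i\in I}\pi_i\frac{M_i}{K_i}\le\frac{n\delta^2J}{D_\theta^2}=G_\theta^2 .
\]
The smoothness constant in $\theta$ is at most
\[
\frac{64\delta_i}{\alpha_i^2\sigma_iK_i^2}=\frac{12800\,n\delta}{D_\theta^2}\Big(\frac{M_i}{K_i}\Big)^2\le\frac{n\delta J^2}{D_\theta^2}=\frac{JG_\theta^2}\delta .
\]

\noindent\emph{Property (iii).}
The map $b_i$ sends $X_i$ onto $[-1,1]^{M_i}$. The point $\sum_{i,k}\alpha_iu_{i,k}$ lies in $\Theta$ and has $a_i=\one$ for all $i\in I$. Hence
\begin{equation}\label{eq:gap}
F(\theta)-F^*\ge64\delta\sum_{i\in I}\pi_i\big[\bar\psi_i(a_i(\theta))-\bar\psi_i(\one)\big],
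\end{equation}
and every summand is nonnegative by (C3).

We compare the true run with a simulated run that uses the same random seed and is cut off if it attempts more than $N/16$ queries. In the simulation, the $q$-th query to $i\in I$ is answered from the loss in which $a_{i,k}$ and $b_{i,k}$ are replaced by zero for all $k>2q$. Queries to $i\notin I$ are answered by zero. At any moment, let $q_i$ be the number of queries to $i$ already answered. The simulated answers so far use only the vectors $u_{i,k},s_{i,k}$ with $k\le2q_i$. Given the seed and these vectors, the remaining signs are still independent and uniform.

Call the simulation \emph{good} if the following two conditions hold.
\begin{itemize}
\item Each query $(i,\theta,x)$ with $i\in I$ has $|a_{i,k}(\theta)|<\sigma_i$ and $|b_{i,k}(x)|<\sigma_i$ for all $k>2q_i$.
\item The output, if there is one, has $|a_{i,k}(\hat\theta)|<\sigma_i$ for all $i\in I$ and $k>2q_i$.
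\end{itemize}
We have $\|\theta\|\le D_\theta/2$ and $\|x-x_i\|_\infty\le\varepsilon$. By Hoeffding's inequality, each condition on an $a_{i,k}$ or a $b_{i,k}$ fails with conditional probability at most
\[
2\exp\Big(-\frac{d'\sigma_i^2\pi_i}{2M_i}\Big)\qquad\text{or}\qquad2\exp\Big(-\frac{d_i\sigma_i^2}2\Big),
\]
respectively. There are at most $2(N/16+1)\sum_iM_i$ conditions. So for large $d'$ and $d$, chosen independently of the algorithm, the simulation is good with probability at least $\frac34$.

Consider the open convex set where $|a_k|,|b_k|<\sigma_i$ for all $k>j$. On it, (C2) shows that $\psi_i$ is unchanged when the coordinates after $j+2$ are set to zero. So $\psi_i$ and this truncation have the same value and gradient there. Apply this with $j=2q_i$. By induction on the queries, a good simulation agrees with the true run up to the cutoff.

By Markov's inequality, the true run makes at most $N/16$ queries with probability at least $\frac34$. So with probability at least $\frac12$, it does so and the simulation is good. On this event, at the time of the output,
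\[
\sum_{i\in I:\ q_i>M_i/4}\pi_i\le\frac4N\sum_iq_i\le\frac14 .
\]
The other indices in $I$ have total weight at least $\frac14$. Each of them has $2q_i\le M_i/2\le M_i-K_i$, so its bracket in \eqref{eq:gap} is at least $\frac14$ by (C3). Thus $F(\hat\theta)-F^*\ge4\delta$ on this event. The gap is always nonnegative, and (iii) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $W=W(\delta)$, and recall that $A^2/\delta^2=nJ$. It suffices to apply Lemma~\ref{lem:embed} with $N/64\ge2^{-25}(nJ+W)$ and to check part 2 of Assumption~\ref{asp}. Some problem in the support of the distribution then has expected gap at least $2\delta$.

\medskip\noindent\emph{Case 1: $W<8nJ$.}
Take $I=\{1,\dots,n\}$, $\pi_i=1/n$, $M_i=\lfloor J'\rfloor$ and $K_i=1$, with the chain that does not depend on $b$. Part 2 of the assumption holds trivially. Since $M_i\ge J'/2\ge2$, we may take $N=2^{-15}nJ$. Then $N/64=2^{-21}nJ\ge2^{-25}(nJ+W)$.

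\medskip\noindent\emph{Case 2: $W\ge8nJ$.}
Let
\[
\delta_i=\min\left\{\frac{nA^2B_i}{W^2},\ \frac{n\delta C_i^2}W\right\}^{1/3},\qquad\pi_i=\frac{\delta_i}{n\delta}.
\]
Then $\sum_{i=1}^n\pi_i=1$ by \eqref{eq:W}. The two entries of the minimum give
\begin{equation}\label{eq:two}
\delta_i(W\pi_i)^2\le JB_i,\qquad\delta_i^2\,W\pi_i\le C_i^2 .
\end{equation}
Let $I=\{i:W\pi_i\ge4J\}$. The indices outside $I$ have total weight at most $4nJ/W\le\frac12$. For $i\in I$, take the chain of Lemma~\ref{lem:chain} with
\[
M_i=\lfloor2^{-15}W\pi_i\rfloor,\qquad K_i=\lceil M_i/J'\rceil .
\]
Since $2^{-15}W\pi_i\ge2J'\ge8$, we have $M_i\ge2^{-16}W\pi_i\ge J'$. Hence $K_i\le2M_i/J'$ and $2\le J'/2\le M_i/K_i\le J'$. So Lemma~\ref{lem:embed} applies with $N=2^{-16}W$. By \eqref{eq:two},
\[
2^{15}\delta_i^2M_i\le\delta_i^2W\pi_i\le C_i^2,\qquad2^9\delta_iK_iM_i\le\frac{2^{24}\delta_iM_i^2}J\le\frac{\delta_i(W\pi_i)^2}J\le B_i .
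\]
Together with (ii), these give part 2 of Assumption~\ref{asp}. Finally, $N/64=2^{-22}W\ge2^{-25}(nJ+W)$.
\end{proof}

\end{document}
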